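# Sparse Arrays Need a Spectral Search: Tight Worst-Case Bounds for Direction Finding under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiple invariance ESPRIT separates the sources seen by a sparse array at a cost that does not depend on the aperture, but only under a rank condition. MUSIC needs no such condition and searches about $N^d$ directions for a $d$-dimensional array of aperture $N$. We show that, under the randomized Strong Exponential Time Hypothesis, this search is optimal in the worst case. No algorithm finds the directions in time $N^{d-\epsilon}$ times a polynomial in the number $I$ of sensors. This holds for noiseless data with a unique and stable decomposition, where the stability constant depends on $d$, $\epsilon$ and the polynomial but not on the size of the array. The bound applies to nonredundant arrays in every fixed dimension and to linear arrays made of a bounded number of uniform subarrays. For linear arrays it also applies to a single snapshot and to the exact covariance matrix of uncorrelated sources. Finally, if the MUSIC spectrum of a stable one-dimensional instance has sidelobes below $I^{-\gamma}$, with $0<\gamma\le1$, we reduce the dependence on the aperture to $N^{1-\gamma/2}$, up to logarithmic factors.**

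***Index Terms*—array processing, direction-of-arrival estimation, sparse array, nonredundant array, multiple invariance, MUSIC, computational complexity.**

## I. Introduction

A sparse array is built to make its aperture $N$ much larger than its number $I$ of sensors. It therefore matters which of the two governs the cost of Direction-Of-Arrival (DOA) estimation. MUSIC [2] applies to every geometry, but inspects on the order of $N^d$ directions in dimension $d$. Root-MUSIC [3] and its extensions [4], [5] replace the search by a polynomial whose degree again grows with $N$. ESPRIT [6] is free of this dependence, but needs a shift-invariant array.

Sørensen and De Lathauwer [1], following [7], regard a Nonuniform Linear Array (NLA) as a superposition of Uniform Linear Arrays (ULAs). They combine its shift-invariances in a coupled Canonical Polyadic Decomposition (CPD). Under a rank condition, this reduces the problem to single-source problems at a cost independent of $N$, and it avoids a multidimensional grid. They also note that the method does not apply to nonredundant arrays. Other algebraic methods [8], [9] likewise rest on rank conditions that are stronger than uniqueness. This leaves the question whether a better algorithm could solve every stably identifiable instance without sweeping the aperture.

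We answer the question in the negative, assuming the randomized Strong Exponential Time Hypothesis (SETH). No algorithm, algebraic or iterative, improves the exponent of $N$ in the cost of MUSIC on all stable instances. Our hard instances are noiseless, and their steering vectors are linearly independent with a constant margin. Their signal matrix has a bounded condition number, and their MUSIC null spectrum is as sharp as the aperture permits, up to a constant. The array may be a superposition of boundedly many ULAs (Theorem III.2) or nonredundant in any fixed dimension (Theorem IV.2). The bound extends to the data models of gridless sparse recovery [10] and of coarray processing [11], [12] (Theorem V.1). Polynomially small sidelobes, on the other hand, do allow a shorter search (Theorem VI.1).

The closest earlier result that we know is due to Plaisted [13]. He encoded truth assignments as roots of unity and proved that several problems on sparse polynomials are NP-hard, including the detection of a root on the unit circle. We use the same kind of encoding, with the grouping of variables that is standard in reductions from SETH [14]. Such a reduction does not by itself produce array data. A signal subspace must be *spanned* by steering vectors, and for uniqueness it must contain no others. Our main step is to write down such a subspace exactly without knowing one of its sources.

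Tensor problems are known to be NP-hard without promises of uniqueness and stability [15]. With noise and an exponentially large aperture, even single-source estimation contains a hard lattice problem [16]. Neither phenomenon is the one studied here. Work on ambiguities [17], [18] asks whether the directions are determined, whereas we ask for the cost of finding them when they are.

Our lower bounds concern the worst case. The hard sources lie on a grid, and we make no hardness claim for random directions.

Section II collects the prerequisites. Section III connects NLA processing with satisfiability. Section IV treats nonredundant and multidimensional arrays, and Section V treats the other data models. Section VI gives the faster search, and Section VII concludes.

*Notation:* We write $e(u)=\exp(2\pi iu)$ and $[t]=\{1,\dots,t\}$. For $\omega\in\mathbb R^d$, $|\omega|_\circ$ is the distance to $\mathbb Z^d$ in the maximum norm. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_{\min}$ is the smallest singular value. The dimension $d$ is fixed throughout.

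## II. Prerequisites

### A. Regular instances

The sensors are at $\mathbf n_1,\dots,\mathbf n_I\in\{0,\dots,N\}^d$. A direction is identified with its spatial frequency $\omega\in\mathbb R^d/\mathbb Z^d$, and its steering vector is $\mathbf a(\omega)=[e(\mathbf n_i^T\omega)]_{i=1}^I$. We observe $R$ snapshots of $R$ linearly independent, possibly correlated sources:

$$\mathbf X=\mathbf A\mathbf S^T,\qquad \mathbf A=[\mathbf a(\omega_1)\ \dots\ \mathbf a(\omega_R)],\qquad \mathbf S\in\mathbb C^{R\times R}. \tag{1}$$

The MUSIC null spectrum is $\eta(\omega)=I^{-1/2}\operatorname{dist}(\mathbf a(\omega),\operatorname{range}\mathbf X)$. It vanishes at the sources and satisfies

$$|\eta(\omega)-\eta(\omega')|\le 2\pi dN|\omega-\omega'|_\circ. \tag{2}$$

**Definition II.1.** *For $0<c\le1$, the instance (1) is $c$-regular if*

$$\sigma_{\min}(\mathbf A)\ge c\sqrt I, \tag{3a}$$

$$\|\mathbf S\|,\ \|\mathbf S^{-1}\|\le 1/c, \tag{3b}$$

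$$\eta(\omega)\ge c\min\{1,\ N\min_r|\omega-\omega_r|_\circ\}\quad\text{for all }\omega. \tag{3c}$$

Condition (3c) implies that the decomposition (1) is unique. By (2), it is the strongest possible bound on $\eta$, up to the constant.

An algorithm *locates the sources* if it returns a list such that each source is within $1/(4N)$ of a listed point, and each listed point is within $1/(4N)$ of a source.

**Proposition II.2.** *MUSIC locates the sources of a $c$-regular instance in $(N/c)^d\operatorname{poly}(I)$ arithmetic operations.*

*Proof:* Use $Q=\lceil13dN/c\rceil$ grid points per axis and list those with $\eta\le c/4$. By (2), the grid point nearest to a source is listed. By (3c), every listed point is within $1/(4N)$ of a source. ∎

We have $\sigma_{\min}(\mathbf X)\ge c^2\sqrt I$, so a perturbation of norm $\tau c^2\sqrt I$ changes $\eta$ by $O(\tau)$. On a grid twice as fine, the search therefore tolerates rounding and a constant relative noise level.

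### B. Two estimates

Let $D_Z(\beta)=Z^{-1}\sum_{z=0}^{Z-1}e(z\beta)$ with $Z\ge2$. Then

$$1-|D_Z(\beta)|^2\ge\tfrac12\min\{1,2Z|\beta|_\circ\}^2. \tag{4}$$

Indeed, if $|\beta|_\circ\ge1/(2Z)$, then $|D_Z(\beta)|\le1/(Z\sin(\pi/2Z))\le1/\sqrt2$. For smaller $\beta$, write the left side as $2Z^{-2}\sum_{z,z'}\sin^2(\pi(z-z')\beta)$. Then compare with $\beta=1/(2Z)$, using

$$\sin(\lambda\phi)\ge\lambda\sin\phi,\qquad 0\le\lambda\le1,\quad 0\le\phi\le\pi. \tag{5}$$

The second estimate passes from a grid to the continuum.

**Lemma II.3.** *Let the sources lie in a finite set $\Gamma$, and let $0<c_1\le1$. Suppose that*

$$\eta(\omega)\ge c_1\quad\text{for every }\omega\in\Gamma\text{ that is not a source}, \tag{6a}$$

$$\eta(\omega)\ge c_1\min\{1,N\operatorname{dist}(\omega,\Gamma)\}\quad\text{for every }\omega, \tag{6b}$$

*where distances are measured by $|\cdot|_\circ$. Then (3c) holds with $c=c_1^2/(4\pi d)$.*

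*Proof:* Let $\omega'$ be a point of $\Gamma$ nearest to $\omega$. If $\omega'$ is a source, or if $N|\omega-\omega'|_\circ\ge c_1/(4\pi d)$, apply (6b). Otherwise (6a) and (2) give $\eta(\omega)\ge c_1/2$. ∎

### C. Satisfiability

A $k$-CNF formula is a conjunction of nonempty clauses with at most $k$ literals each. Let $s_k$ be the infimum of the numbers $s$ for which a randomized algorithm decides the satisfiability of such formulas on $\ell$ variables in time $O(2^{s\ell})$. SETH, in its randomized form, states that $s_k\to1$ [19].

Define $s_k^*$ in the same way, under the promise that there is at most one satisfying assignment. We use two published results.

- The sequences $s_k$ and $s_k^*$ have the same limit [20].
- A randomized polynomial-time algorithm for 3-CNF formulas under this promise implies $\mathrm{NP}=\mathrm{RP}$ [21].

Our lower bounds apply to all randomized algorithms that succeed with probability at least $2/3$ on each instance of the stated class. When the time bound contains the factor $(I\log N)^C$, the algorithm is given the data to $(I\log N)^C$ bits.

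## III. Connection between NLA processing and satisfiability

In this section $d=1$. Subsection III-A shows the idea on a small array, Subsection III-B gives the construction, and Subsection III-C derives the lower bound.

### A. Illustration

Superimpose three ULAs with spacings $35$, $21$ and $15$, and let $\mathbf a_x=\mathbf a(x/105)$ for integer $x$. The three subarrays see only the residues of $x$ modulo $3$, $5$ and $7$, respectively. Since $70$, $21$ and $15$ each agree with $1$ in one of these residues and vanish in the other two,

$$\mathbf a_1=\mathbf a_{70}+\mathbf a_{21}+\mathbf a_{15}-2\mathbf a_0.$$

In the same way, every $\mathbf a_x$ is a combination of steering vectors whose indices have at most one nonzero residue. We can list all of these and declare them to be sources. We call them *decoys*. Their span contains $\mathbf a_x$, whether or not we know $x$.

So far this is only an ambiguity, and two changes turn it into a hard instance with a unique solution. First, the subarrays will see up to $k$ residues jointly, and we keep only the decoys that violate no clause. Second, we add sensors that count how many residues are in use. They make the hidden steering vector independent of the decoys, while its difference from a combination of decoys remains a known vector.

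### B. From a formula to a data matrix

Let $\varphi$ be a $k$-CNF formula on $\ell=tb$ variables, where $t\ge k+2$. Split the variables into $t$ groups of size $b$.

*1) Directions as partial assignments:* Let $q_1,\dots,q_t$ be the first $t$ primes, and let $p_1,\dots,p_t$ be the first $t$ primes above $\max\{2^b,q_t\}$. Put $P=\prod_jp_jq_j$. By the Chinese remainder theorem, $x\in\mathbb Z_P$ is described by its *symbols* $u_j=x\bmod p_j$ and its *flags* $v_j=x\bmod q_j$. A symbol below $2^b$ is read as an assignment to group $j$. For $V\subseteq[t]$, let $x|_V$ have the same pairs $(u_j,v_j)$ as $x$ for $j\in V$, and the pair $(0,0)$ elsewhere.

We call $x$ *admissible with support $V$* if:

- $v_j=1$ and $u_j<2^b$ for $j\in V$;
- $(u_j,v_j)=(0,0)$ for $j\notin V$;
- the symbols violate no clause whose variables all lie in the groups of $V$.

A *decoy* is an admissible point with $|V|\le k$. Admissible points with $V=[t]$ correspond to satisfying assignments. If $x$ is such a point, then $x|_V$ is a decoy whenever $|V|\le k$.

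*2) Sub-ULAs read residues:* Consider the moduli

$$m_{U,V}=\prod_{j\in U}p_j\prod_{j\in V}q_j,\qquad\text{where } U\subseteq V,\ |V|\le k,\quad\text{or}\quad U=\emptyset,\ |V|\le k+2.$$

Their number $\mu$ is at most $(2t+1)^{k+2}$. Let $m_{\max}$ be the largest one, and choose any integer $M\ge m_{\max}$. For each modulus $m$, take the ULA

$$\{jP/m:\ 0\le j<L_m\},\qquad L_m=m\lceil M/m\rceil.$$

Our NLA is the union of these $\mu$ ULAs. It does not depend on the clauses of $\varphi$. It has $M\le I\le2\mu M$ sensors, and we may take $N=2MP$. Write $\mathbf a_x=\mathbf a(x/P)$.

For a vector $\mathbf z$ indexed by the sensor positions, define

$$(\boldsymbol\Phi\mathbf z)_{m,\rho}=\frac1{L_m}\sum_{j=0}^{L_m-1}e(-j\rho/m)\,z_{jP/m},\qquad \rho\in\mathbb Z_m.$$

The entry $(\boldsymbol\Phi\mathbf a_x)_{m,\rho}$ is $1$ if $x\equiv\rho\pmod m$, and $0$ otherwise. In the first case we call $(m,\rho)$ a *view* of $x$. For each $m$, the rows of $\boldsymbol\Phi$ are orthogonal with squared norm $1/L_m$. Hence

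$$\|\boldsymbol\Phi\|^2\le\mu/M. \tag{7}$$

*3) Linear tests for the sources:* The sources will be the admissible points with $|V|\le k$ or $V=[t]$. Call a view *forbidden* in the following two cases.

- Its modulus is $p_jq_j$, and its pair is neither $(0,0)$ nor $(u,1)$ with $u<2^b$.
- Its modulus is $m_{V,V}$, its flags are all $1$, and its symbols are assignments that violate a clause within these groups.

A clause meets at most $k$ groups. Thus a point is admissible if and only if it has no forbidden view.

Let $s=s(x)$ be the number of flags equal to $1$. Summing, over all $V$ of size $l$, the view with modulus $m_{\emptyset,V}$ and all flags $1$ gives $\binom sl$. Therefore

$$F(x)=(t-k-1)\binom s{k+1}-(k+2)\binom s{k+2}=(t-s)\binom s{k+1} \tag{8}$$

is of the form $\mathbf w^T\boldsymbol\Phi\mathbf a_x$ with $\|\mathbf w\|\le t\sqrt\mu$. It is a nonnegative integer, and it vanishes exactly when $s\le k$ or $s=t$. So $x$ is a source if and only if it has no forbidden view and $F(x)=0$.

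*4) Data without knowledge of the last source:* Let $f$ be a function on $\mathbb Z_P$ that depends only on the pairs $(u_j,v_j)$ with $j$ in a set $W$, where $|W|\le k$. We use the anchored decomposition of $f$ [22]:

$$f(x)=\sum_{|V|\le k}\alpha_{|V|}f(x|_V),\qquad \alpha_s=(-1)^{k-s}\binom{t-s-1}{k-s}. \tag{9}$$

To verify it, note that Möbius inversion gives $f(x)=\sum_{U\subseteq[t]}\Delta_U$, where $\Delta_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f(x|_V)$. If $U\not\subseteq W$, the terms of $\Delta_U$ cancel in pairs. We may thus restrict to $|U|\le k$. The coefficient of $f(x|_V)$ with $|V|=s$ is then $\sum_{i=0}^{k-s}(-1)^i\binom{t-s}i=\alpha_s$. Note that $|\alpha_s|\le t^k$.

For a point $x$ whose flags are all $1$, put

$$\mathbf y=\mathbf a_x-\sum_{|V|\le k}\alpha_{|V|}\,\mathbf a_{x|_V}. \tag{10}$$

*This vector does not depend on the symbols of $x$.* On a sub-ULA whose modulus involves at most $k$ groups, it vanishes by (9). On every other sub-ULA, all the steering vectors in (10) depend on the flags only. We can therefore compute $\mathbf y$ by setting all symbols to zero.

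Finally, let $\mathbf X$ have as its columns the steering vectors of the decoys, followed by $\mathbf y$. A decoy with support $V$ is determined by its view modulo $m_{V,V}$. So $\mathbf X$ has $R\le\mu m_{\max}$ columns, and it can be computed from $\varphi$ in time polynomial in $I$, $\ell$, $\log N$ and the number of bits required.

The next proposition states that these are valid and stable array data.

**Proposition III.1.** *Suppose that $\varphi$ has exactly one satisfying assignment, and let $x^*$ be the corresponding point. Then $\mathbf X$ is a $c$-regular instance whose sources are $x/P$, with $x$ a decoy or $x=x^*$. Here $c\ge t^{-O(k)}$ depends only on $k$ and $t$.*

*Proof:* Let $\mathbf A$ contain the steering vectors of the decoys, followed by $\mathbf a_{x^*}$. Equation (10) with $x=x^*$ gives $\mathbf X=\mathbf A\mathbf S^T$, where $\mathbf S^T=\mathbf I-\boldsymbol\alpha\mathbf e_R^T$ and $\mathbf e_R$ is the last unit vector. The vector $\boldsymbol\alpha$ holds the numbers $\alpha_{|V|}$ at the decoys $x^*|_V$, and its other entries are zero. The inverse of $\mathbf S^T$ is $\mathbf I+\boldsymbol\alpha\mathbf e_R^T$. Both matrices have norm at most $1+\sqrt\mu\,t^k$, which proves (3b).

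For (3a), let $\boldsymbol\xi\in\mathbb C^R$ and $\mathbf g=\boldsymbol\Phi\mathbf X\boldsymbol\xi$. Consider a view that consists of $k+1$ flags equal to $1$. Its entry is $0$ for every decoy and $1$ for $\mathbf y$. Hence $\xi_R$ is an entry of $\mathbf g$.

Now fix a decoy with support $U$. For $V\supseteq U$ with $|V|\le k$, let $g_V$ be the entry of $\mathbf g$ with modulus $m_{U,V}$, the symbols of this decoy, and all flags $1$. The column $\mathbf y$ does not contribute to $g_V$. A decoy with support $U'$ contributes exactly when $V\subseteq U'$ and it has the same symbols on $U$. By inclusion–exclusion, the coefficient of the fixed decoy in $\boldsymbol\xi$ equals

$$\sum_{V\supseteq U,\ |V|\le k}(-1)^{|V\setminus U|}g_V.$$

This sum has at most $\mu$ terms, and different decoys use different entries of $\mathbf g$. Thus $\|\boldsymbol\xi\|^2\le(\mu+1)\|\mathbf g\|^2$. With (7) and $I\le2\mu M$, we obtain $\sigma_{\min}(\mathbf X)\ge\sqrt I/(2\mu^{3/2})$. Since $\sigma_{\min}(\mathbf A)\ge\sigma_{\min}(\mathbf X)/\|\mathbf S\|$, condition (3a) follows.

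For (3c), we apply Lemma II.3 with $\Gamma=\{x/P\}$. If $x$ is not a source, then it has a forbidden view or $F(x)\ge1$. In both cases there is a vector $\mathbf w$ with $\|\mathbf w\|\le t\sqrt\mu$ such that $\mathbf w^T\boldsymbol\Phi\mathbf A=\mathbf 0$ and $\mathbf w^T\boldsymbol\Phi\mathbf a_x\ge1$. By (7),

$$\eta(x/P)\ge\frac{\sqrt M}{t\mu\sqrt I}\ge\frac1{2t\mu^{3/2}}.$$

Next, every vector in $\operatorname{range}\mathbf X$ is constant on the sub-ULA $\{jP:0\le j<M\}$, which belongs to the modulus $1$. By (4),

$$I\eta(\omega)^2\ge M\big(1-|D_M(P\omega)|^2\big)\ge\frac M2\min\{1,N\operatorname{dist}(\omega,\Gamma)\}^2.$$

Hence (6a) and (6b) hold with $c_1=1/(2t\mu^{3/2})$. ∎

### C. The cost of superimposed ULAs

**Theorem III.2.** *Assume SETH, and fix $\epsilon,\delta\in(0,1)$ and $C\ge1$. There are constants $c>0$ and $\mu$ such that no algorithm locates the sources of every noiseless $c$-regular instance on a linear array in time*

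$$O\big(N^{1-\epsilon}(I\log N)^C\big).$$

*This remains true if the array is a union of $\mu$ ULAs, $R\le I^\delta$ and $I\le N^\delta$.*

*Proof:* By [20], there is a $k$ with $s_k^*>1-\epsilon/4$. Let $t$ be a large constant, fixed below, and let $c$ and $\mu$ be given by the construction. Suppose that an algorithm as in the statement exists.

Let $\varphi$ have $\ell$ variables and at most one satisfying assignment. We may assume that $t$ divides $\ell$, by adding variables that are fixed by unit clauses. Construct $\mathbf X$ with $M=(\mu m_{\max})^{\lceil1/\delta\rceil}$, so that $R\le I^\delta$. By Bertrand's postulate, $p_j=\Theta(2^b)$ for fixed $t$. Therefore, as $\ell\to\infty$,

$$P=\Theta(2^\ell),\qquad I=2^{O(\ell/t)},\qquad N=2^{\ell+O(\ell/t)}, \tag{11}$$

where the constants in the exponents do not depend on $t$.

Run the algorithm on $\mathbf X$ and stop it at its time bound. Round each listed point to the grid $\Gamma$, and test whether its symbols satisfy $\varphi$. An unsatisfiable formula is never accepted. For a satisfiable formula, Proposition III.1 applies. Since $N\ge P$, the rounding then recovers $x^*$ with probability at least $2/3$.

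The total time is $2^{(1-\epsilon)\ell+O(\ell/t)}$. For large $t$ this is $O(2^{(1-\epsilon/2)\ell})$, and also $I\le N^\delta$. This contradicts the choice of $k$. ∎

On these instances the single-source step is easy. Given any nonzero multiple of $\mathbf a_{x^*}$, the map $\boldsymbol\Phi$ displays the symbols of $x^*$. All the difficulty lies in the decoupling, which is the step performed by the coupled CPD in [1]. Under SETH, the rank condition of [1] therefore cannot be replaced by regularity alone while the cost stays independent of the aperture.

## IV. Extension to nonredundant and multidimensional arrays

An array is *nonredundant* if the differences $\mathbf n_i-\mathbf n_j$ with $i\ne j$ are all distinct. We now move the sensors without changing their response on the grid. This removes every repeated baseline and also distributes the problem over $d$ axes.

### A. Twin sensors

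Let $d$ divide $t$. Split the $t$ groups into $d$ sets of equal size, and let $P_l$ be the product of the primes $p_jq_j$ in the $l$th set. Map $x\in\mathbb Z_P$ to $\omega(x)=(x/P_1,\dots,x/P_d)$. This is a bijection onto the grid $\Gamma=\prod_l(P_l^{-1}\mathbb Z/\mathbb Z)$.

For each sensor position $n_i$ of Section III, partial fractions give integers $0\le\nu_{il}<P_l$ such that $n_i/P\equiv\sum_l\nu_{il}/P_l\pmod1$. Put $Z=100(2I)^4$, and draw $\mathbf h_i,\mathbf h_i'$ independently and uniformly from $\{0,\dots,Z-1\}^d$. Replace sensor $i$ by two twins at

$$(\nu_{il}+P_lh_{il})_{l=1}^d\qquad\text{and}\qquad(\nu_{il}+P_lh'_{il})_{l=1}^d.$$

Both twins respond to $\omega(x)$ with $e(n_ix/P)$. The new data matrix is thus $\mathbf X$ with every row repeated. The new array has $2I$ sensors, and we may take $N=Z\max_lP_l$.

**Lemma IV.1.** *For large $I$, with probability at least $0.9$, the new array is nonredundant and*

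$$H(\beta):=\frac1I\sum_{i=1}^I\sin^2\!\big(\pi(\mathbf h_i-\mathbf h_i')^T\beta\big)\ge\frac1{8d^2}\min\{1,Z|\beta|_\circ\}^2\quad\text{for all }\beta\in\mathbb R^d. \tag{12}$$

*Proof:* A repeated difference imposes a nontrivial linear equation on the first coordinates of the random offsets. Such an equation holds with probability at most $1/Z$. There are at most $(2I)^4$ of them, so the array is nonredundant with probability at least $0.99$.

Let $\beta_0=1/(2dZ)$. For $|\beta|_\circ\ge\beta_0$, inequality (4) gives

$$\mathbb EH(\beta)=\tfrac12\Big(1-\prod_l|D_Z(\beta_l)|^2\Big)\ge\frac1{4d^2}.$$

The function $H$ is $\pi dZ$-Lipschitz. Choose a net of $O(Z^d)$ points, with mesh $1/(16\pi d^3Z)$, in the region $|\beta|_\circ\ge\beta_0$. By Hoeffding's inequality, $H\ge3/(16d^2)$ on the whole net, except with probability $O(Z^d)e^{-I/(128d^4)}=o(1)$. Then $H\ge1/(8d^2)$ throughout the region.

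For $|\beta|_\circ<\beta_0$, write $\beta\equiv\lambda\beta'$, where $\beta'$ has maximum norm $\beta_0$ and $\lambda=2dZ|\beta|_\circ$. By (5), $H(\beta)\ge\lambda^2H(\beta')$, which completes the proof. ∎

### B. The cost of a multidimensional search

**Theorem IV.2.** *Fix $d\ge1$, $\epsilon,\delta\in(0,1)$ and $C\ge1$.*

*(a) Assume SETH. There is a constant $c>0$ such that no algorithm locates the sources of every noiseless $c$-regular instance on a nonredundant $d$-dimensional array in time*

$$O\big(N^{d-\epsilon}(I\log N)^C\big).$$

*This remains true if $R\le I^\delta$ and $I\le N^\delta$.*

*(b) Assume only $\mathrm{NP}\ne\mathrm{RP}$. No algorithm locates the sources of every noiseless $I^{-\delta}$-regular instance on a nonredundant linear array in time polynomial in $I$ and $\log N$.*

*Proof:* Suppose that $\varphi$ has exactly one satisfying assignment and that the event of Lemma IV.1 occurs. Repeating the rows preserves (3a), (3b) and (6a), with $2I$ in place of $I$.

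Every vector in the range of the new data matrix has equal entries at twin sensors. At a direction $\omega$, put $\beta=(P_l\omega_l)_l$. The responses of the twins of sensor $i$ then differ in modulus of difference by $2|\sin(\pi(\mathbf h_i-\mathbf h_i')^T\beta)|$. Hence $\eta(\omega)^2\ge H(\beta)$. Moreover,

$$Z|\beta|_\circ\ge\frac{\min_lP_l}{\max_lP_l}\,N\operatorname{dist}(\omega,\Gamma).$$

The ratio is $1$ for $d=1$. In general it is bounded below in terms of $t$, since $p_j=\Theta(2^b)$. So (12) gives (6b), and the instance is $c$-regular by Lemma II.3. The constant $c$ depends only on $d$, $k$ and $t$, and it is at least $t^{-O(k)}$ when $d=1$.

For (a), choose $k$ with $s_k^*>1-\epsilon/(4d)$ and argue as for Theorem III.2. Now $N=2^{\ell/d+O(\ell/t)}$, so the total time is $2^{(1-\epsilon/d)\ell+O(\ell/t)}$. One run succeeds with probability at least $0.6$. Since answers are verified, repetition increases this probability. A large $t$ gives the contradiction.

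For (b), take $d=1$, $k=3$, $b=1$ and $t=\ell$. Then $\mu$, $m_{\max}$ and $1/c$ are polynomial in $\ell$, and $\log P=O(\ell\log\ell)$. The bound on $c$ does not depend on $M$. Taking for $M$ a sufficiently large fixed power of $\ell$ gives $c\ge I^{-\delta}$. The reduction runs in polynomial time, and [21] applies. ∎

Proposition II.2 and Theorem IV.2(a) together determine the worst-case exponent of the aperture under SETH: it equals $d$.

## V. Single snapshot and uncorrelated sources

We return to $d=1$. One may hope that positivity or uncorrelated signals remove the difficulty. In those models the sources form a nonnegative measure $\lambda=\sum_rw_r\delta_{\omega_r}$, and we observe either

$$\mathbf z=\int\mathbf a(\omega)\,d\lambda\qquad\text{or}\qquad\mathbf C=\int\mathbf a(\omega)\mathbf a(\omega)^H\,d\lambda.$$

The first is a single snapshot with positive amplitudes. The second is the exact covariance matrix of uncorrelated sources, whose number may exceed $I$.

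**Theorem V.1.** *Assume SETH, and fix $\epsilon\in(0,1)$ and $C\ge1$. There is a constant $c>0$ such that, in each of the two models, no algorithm locates the sources on every linear array in time $O(N^{1-\epsilon}(I\log N)^C)$. This remains true if the data are noiseless, all weights lie in $[1,1/c]$, and no other nonnegative measure produces the same data.*

*Proof:* Use the array of Section III, and suppose that $\varphi$ has exactly one satisfying assignment.

*Single snapshot.* We can compute

$$\mathbf z=\mathbf y+2t^k\sum_{x\text{ a decoy}}\mathbf a_x.$$

By (10), $\mathbf z=\sum_xw_x\mathbf a_x$, where the sum runs over the sources. The weight of $x^*$ is $1$, and the other weights lie in $[t^k,3t^k]$.

Let $\lambda'$ be any nonnegative measure that gives $\mathbf z$. The sensors at $0$ and $P$ have equal outputs, so $\int(1-\cos2\pi P\omega)\,d\lambda'=0$. Hence $\lambda'$ is supported on the grid. Let $G(x)$ be $F(x)$ plus the number of forbidden views of $x$. This function is nonnegative, is linear in $\mathbf a_x$, and vanishes exactly at the sources. Its integral is determined by $\mathbf z$ and is therefore zero. So $\lambda'$ is supported on the sources, and its weights are determined because $\mathbf A$ has full column rank.

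*Uncorrelated sources.* Choose a prime $q$ with $I<q\le2I$. It does not divide $P$, since $I\ge m_{\max}$. Place sensors at

$$qn_i+Pi\quad(1\le i\le I)\qquad\text{and}\qquad Pj\quad(0\le j\le q).$$

For each source $x$ above and each $\zeta\in\mathbb Z_q$, place a source of power $w_x$ at $\xi/(Pq)$, where $\xi\equiv x\pmod P$ and $\xi\equiv\zeta\pmod q$. The covariance at a lag $qn+Pj$ is

$$\Big(\sum_xw_xe(nx/P)\Big)\Big(\sum_{\zeta\in\mathbb Z_q}e(j\zeta/q)\Big). \tag{13}$$

It vanishes unless $q$ divides $j$. In particular, it vanishes between different sensors of the first kind. Every remaining entry of $\mathbf C$ is zero, or $q$ times an entry of $\mathbf z$, or the conjugate of such a number. So $\mathbf C$ can be computed without knowing $x^*$.

Let $\lambda'$ be a nonnegative measure with this covariance. The lag $Pq$ forces it onto the grid $\{\xi/(Pq)\}$. For each $i$, the lags $qn_i+Pj$ are observed for all residues $j$ modulo $q$. Fourier inversion in $j$ shows that each class $\xi\equiv\zeta\pmod q$ carries a measure on $\mathbb Z_P$ with snapshot $\mathbf z$. By the first part, this measure has the weights $w_x$. Thus $\lambda'$ is unique.

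The second construction multiplies the number of sensors by $O(1)$ and the aperture by $O(I)$. So (11) holds in both models, and the proof of Theorem III.2 applies. ∎

## VI. A shorter search for low sidelobes

Let $d=1$ and $I,N\ge2$, and consider the normalized MUSIC spectrum $f=1-\eta^2$. Regularity only keeps its sidelobes below $1-c^2$. We now assume the stronger bound

$$f(\omega)\le I^{-\gamma}\quad\text{whenever}\quad\min_r|\omega-\omega_r|_\circ\ge I/N, \tag{14}$$

where $0<\gamma\le1$. A power of $f$ then has sidelobes so low that many directions can be tested by one sum. Amplification followed by aggregation is the idea behind Valiant's correlation search [23]. We aggregate by aliasing, as in sparse Fourier algorithms [24].

*a) Step 0: Parameters:* Put $J=\lceil\log N/(4\log I)\rceil$, so that $\sqrt N\le I^{2J}\le I^2\sqrt N$. Put $B_0=I^{2J\gamma}/4$. If $B_0<2$, then $N^{\gamma/2}<8$ and we use Proposition II.2. Otherwise draw a uniformly random prime $B$ from $[B_0/2,B_0]$. Let $Q=BQ'$ be the smallest multiple of $B$ that is at least $13JN/c$.

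*b) Step 1: Invariances modulo $B$:* The function $f$ is a trigonometric polynomial with at most $I^2$ terms. Expand $f^J$, which has at most $I^{2J}$ terms, and sort its frequencies modulo $B$. By pairing opposite residues, compute those coefficients of $f^{2J}$ whose frequencies are multiples of $B$. They come from equalities modulo $B$ between two sums of $2J$ sensor positions, which are shift-invariances of higher order.

At most $I^{2J}$ pairs of frequencies have sum zero. Any other sum has at most $\log_2(2JN)$ prime divisors. By Chebyshev's estimate for the number of primes, the expected number of pairs is

$$O\big(I^{2J}+I^{4J}B_0^{-1}\log(2JN)\log B_0\big). \tag{15}$$

*c) Step 2: Testing cosets:* For $0\le l<Q'$, let

$$T(l)=\sum_{j=0}^{B-1}f(l/Q+j/B)^{2J}.$$

Only frequencies divisible by $B$ survive this sum. One fast Fourier transform of length $Q'$ therefore gives all values $T(l)$.

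*d) Step 3: Local search:* In each coset with $T(l)\ge1/2$, evaluate $\eta$ at all $B$ points. List those with $\eta\le\pi N/Q$.

---

**Algorithm 1** Aliased MUSIC search.

**Input:** $\mathbf X$, the sensor positions, $c$ and $\gamma$.

1. Choose $J$, $B$ and $Q$.
2. Expand $f^J$ and extract the terms of $f^{2J}$ with frequencies divisible by $B$.
3. Compute all coset sums $T(l)$.
4. Search the cosets with $T(l)\ge1/2$.

**Output:** The points found with $\eta\le\pi N/Q$.

---

**Theorem VI.1.** *Algorithm 1 locates the sources of every $c$-regular instance on a linear array that satisfies (14). Its expected number of arithmetic operations is*

$$N^{1-\gamma/2}\operatorname{poly}(I,\log N,1/c).$$

*Proof:* By (2), the grid point nearest to a source has $\eta\le\pi N/Q\le c/(4J)$. At this point $f^{2J}\ge1/2$. Since $f\ge0$, its coset is searched and the point is listed. Conversely, (3c) places every listed point within $1/(4N)$ of a source.

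If a coset contains no point within $I/N$ of a source, then $T(l)\le BI^{-2J\gamma}\le1/4$ by (14). So at most $R(2IQ/N+1)$ cosets are searched, each at cost $B\operatorname{poly}(I)$. Finally, $N^{\gamma/2}/8\le B\le I^2N^{\gamma/2}$. This bounds the cost of Step 3, the transform length $Q'$ and the count (15) as claimed. ∎

Condition (14) does not require any shift-invariance. Suppose that $I\le N$ and that the positions are drawn independently and uniformly from $\{0,\dots,N\}$. For $|\beta|_\circ\ge I/N$, the beam pattern $I^{-1}\sum_ie(n_i\beta)$ has a mean of modulus at most $1/(2I)$. Hoeffding's inequality on a net of $O(NI)$ points bounds it by $O(\sqrt{\log N/I})$ for all such $\beta$, with high probability. By (3a), at distance at least $I/N$ from the sources,

$$f(\omega)\le\frac{\|\mathbf A^H\mathbf a(\omega)\|^2}{c^2I^2}=O\Big(\frac{R\log N}{c^2I}\Big).$$

On such an array, Theorem VI.1 therefore covers every $c$-regular instance in which $R$ is at most a small constant times $c^2I^{1-\gamma}/\log N$.

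## VII. Conclusion

We first linked sparse array processing to satisfiability, through exact data matrices that can be formed without knowing all of their sources. Under SETH, this shows that the $N^d$ search of MUSIC has the optimal worst-case exponent, even for noiseless and regular instances. Methods that are independent of the aperture, such as multiple invariance ESPRIT, must therefore assume more than stable identifiability.

Second, for linear arrays the same bound holds for a single snapshot and for uncorrelated sources with exact covariance.

Finally, sidelobes of size $I^{-\gamma}$ lower the exponent for regular one-dimensional instances to at most $1-\gamma/2$.

The regularity constant in our lower bounds tends to zero with $\epsilon$, and the aperture of the hard arrays is a large power of $I$. The optimal exponent for a given sidelobe level, and for random directions, remains open.
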